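# Two Heads Are Better than One: Counting Local Optima in First-Order Dependency Parsing

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. (2014) proved that, in the absence of ties, a first-order scoring function on $n$ words has at most $2^{n-1}$ non-projective dependency trees that are locally optimal under changes of one head. We extend their theorem to changes of up to $k$ heads, counting strict local optima: a) for $k=2$, the worst-case number is exactly the Fibonacci number $F_n$, so the base falls from $2$ to the golden ratio; b) for all $1\le k<n$, it is $2^{\Theta(n/k)}$; c) the upper bounds need only moves that can be found in $O(n^3)$ operations, whatever the value of $k$. The first-order assumption cannot be dropped. With scores on arbitrary pairs of siblings, there can be $n^{(1-o(1))n}$ strict local optima for every fixed $k$.

## 1 Introduction

A hill-climbing parser revises its tree until no permitted revision raises the score. To explain the success of such parsers, Zhang et al. (2014) counted the trees at which the search can stop. Their main theorem concerns first-order scores and revisions of a single head. It bounds the count by $2^{n-1}$ and shows that this value is attained.

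In this paper, we ask how many of these trees can survive when $k$ heads may be revised together. A larger neighborhood need not help much. For quadratic objectives on $N$ Boolean variables, $2^{(1-o(1))N}$ local optima can survive any fixed number of simultaneous changes (Hastings, 2016).

We show that first-order parsing behaves differently: allowing $k$ changes divides the worst-case exponent by a factor of order $k$. Our upper bound is a two-term recurrence. At $k=1$ it gives the theorem of Zhang et al. At $k=2$ it gives the Fibonacci numbers and is again attained for every sentence length. For a sentence of 24 words, the second head lowers the worst case from 8,388,608 trees to 46,368. For $k\ge3$ we determine the exponent up to a constant factor, and we leave its exact value open.

The proof contracts cycles but postpones the choice of the word through which a contracted set is entered. We arrange the possible entry words in an auxiliary tree, so that moving the entry changes heads only along a path of that tree. A choice becomes necessary only when some path has more than $k$ vertices. Cutting such a path in the middle gives two cases, and each case discards at least $k/2$ possible entry words.

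## 2 Related Work

**Local Structure of Dependency Trees** The closest work is Theorem 1 of Zhang et al. (2014). Its proof adapts the contraction algorithm of Chu and Liu (1965) and Edmonds (1967). The key observation is that a local optimum keeps all but one arc of any cycle of best heads, so one can branch on the missing arc. We reuse both the contraction and this observation. The auxiliary tree and the rule for branching on it are our additions. We know of no earlier bound for $k\ge2$ beyond the inherited $2^{n-1}$. Hayashi and Iwata (2017) count globally optimal arborescences, and Ito et al. (2021) study reachability between arborescences under arc exchanges.

**Counting Local Optima Elsewhere** Hastings (2016) studies strict local maxima of MAX-2-SAT under $k$ changes, and our definition follows his. Our higher-order construction adapts his use of squared linear constraints whose target values are chosen by a counting argument. Manthey and van Rhijn (2024) bound the expected number of 2-optimal tours in random traveling salesman instances. Kobayashi et al. (2025) prove that finding two local optima is NP-hard for several unweighted problems. They pass to larger neighborhoods by replicating vertices, and our lower bound uses a similar device.

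## 3 Method

### 3.1 Preliminaries

The words are $W=\{1,\dots,n\}$, and $0$ is the root. A *tree* is a map $y:W\to W\cup\{0\}$ whose iteration leads from every word to $0$. We call $y(m)$ the head of $m$. As in Zhang et al. (2014), trees may be non-projective and the root may have several children. A *first-order* scoring function has the form

$$S(y)=\sum_{m\in W}e(y(m),m),$$

with arbitrary real arc scores $e(h,m)$.

Let $d(y,y')$ be the number of words whose heads differ in $y$ and $y'$. A tree $y$ is **$k$-optimal** if

$$S(y)>S(y')\quad\text{for every tree $y'$ with }1\le d(y,y')\le k.$$

Let $L_k(n)$ be the largest number of $k$-optimal trees of any first-order scoring function on $n$ words.

Some convention on ties is needed even for $k=1$, since no tree can be improved when the score is constant. Call $S$ *tie-free* if distinct trees have distinct scores. For tie-free $S$, a tree is $k$-optimal exactly when no change of at most $k$ heads improves it. A sufficiently small generic perturbation of the arc scores makes $S$ tie-free and preserves every $k$-optimal tree. Hence $L_k(n)$ is also the maximum over tie-free scoring functions.

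Throughout, we write

$$s=\lceil k/2\rceil,\qquad s'=k+1-s,$$

so that $s\le s'$. Define

$$B_k(n)=\begin{cases}1,&1\le n\le k,\\ B_k(n-s)+B_k(n-s'),&n>k.\end{cases}\tag{1}$$

By induction, $B_k$ is nondecreasing. We have $B_1(n)=2^{n-1}$ and $B_2(n)=F_n$, where $F_1=F_2=1$ and $F_n=F_{n-1}+F_{n-2}$.

### 3.2 Algorithm

We bound the number of $k$-optimal trees by building a short list that contains all of them.

**Blocks and Ports** Suppose two words are each other's best head. In a local optimum, one of them is attached to the other, and the pair is entered from outside. Single-head search cannot move the entry between the two words in one step, so both cases have to be counted. Two-head search can move it, so the pair can be treated as one unit. The following definition generalizes this example.

A *block* consists of a set $X\subseteq W$, an undirected tree $H$ on a nonempty subset of $X$, and a map $t_p:X\setminus\{p\}\to X$ for each vertex $p$ of $H$. We call $H$ the *port tree* and its vertices *ports*. We require:

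- **(B1)** Iterating $t_p$ leads from every word of $X$ to $p$.
- **(B2)** If $pq$ is an edge of $H$, then $t_p$ and $t_q$ agree on $X\setminus\{p,q\}$.

We refer to a block by its word set. An *entry* of $X$ is a pair $(u,p)$, where $p$ is a port and $u\in(W\cup\{0\})\setminus X$. It prescribes the head $u$ for $p$ and the head $t_p(m)$ for every other $m\in X$. Its *weight* is the total score of these $|X|$ arcs.

A *configuration* is a collection of blocks whose word sets partition $W$. A tree *conforms* to the configuration if it results from choosing one entry for each block. In the *initial configuration*, each word is a block by itself, and every tree conforms.

The *preferred entry* of $X$ is an entry $(u,p)$ of maximum weight. Let $\pi(X)$ be the block containing $u$, or $0$ if $u=0$. Note that $\pi(X)\ne X$. Ties, and all other free choices below, are resolved by a fixed rule.

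**Splitting and Merging** A configuration is *short* if no port tree contains a path on $k+1$ vertices.

If a port tree $H$ contains a path $v_1,\dots,v_{k+1}$, we *split* it by deleting the edge $v_sv_{s+1}$. This leaves two trees $H'$ and $H''$. Replacing $H$ by either one gives a new configuration. The block keeps all its words and the maps $t_p$ of the remaining ports.

Now let $X_1,\dots,X_c$ be a cycle of $\pi$, so that $\pi(X_i)=X_{i+1}$ with indices modulo $c$. Let $(u_i,p_i)$ be the preferred entry of $X_i$. We *merge* the cycle into one block with word set $X_1\cup\dots\cup X_c$:

- Its port tree is the union of the old port trees and the edges $p_1p_2,\dots,p_{c-1}p_c$.
- For a port $p\in X_j$, the new map $t_p$ equals the old one on $X_j\setminus\{p\}$. On each $X_i$ with $i\ne j$, it assigns the heads prescribed by $(u_i,p_i)$.

Lemma 1 in the Appendix checks that this is a block. Figure 1 gives the algorithm.

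> **Function** List($\mathcal K$), first called on the initial configuration
>
> 1. If $\mathcal K$ is not short, split a port tree, call List on both resulting configurations, and return.
> 2. Compute the preferred entries and the map $\pi$.
> 3. If $\pi$ has no cycle, output the tree given by the preferred entries, and return.
> 4. Merge a cycle of $\pi$ and call List on the result.

*Figure 1: Listing a superset of the $k$-optimal trees. For $k=1$, each merged cycle is split down to single ports, which recovers the branching of Zhang et al. (2014).*

## 4 Analysis

### 4.1 First-Order Parsing

**Locally Optimal Trees** Our main result bounds the worst case from both sides. All proofs are in the Appendix.

**Theorem 1** *Let $n,k\ge1$ and $s=\lceil k/2\rceil$.*

*(a) Every first-order scoring function on $n$ words has at most $B_k(n)$ trees that are $k$-optimal. For $n\ge s$, we have $B_k(n)\le2^{\lfloor n/s\rfloor-1}$.*

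*(b) There is a first-order scoring function on $n$ words whose number of $k$-optimal trees is at least*

$$\max\left\{2^{\lfloor (n-1)/k\rfloor},\ F_{\lfloor (n-1)/s\rfloor+1}\right\}.$$

*(c) Consequently, $L_1(n)=2^{n-1}$ and $L_2(n)=F_n$. For all $n>k$,*

$$\frac{n}{2k}\le\log_2L_k(n)\le\frac{2n}{k}.$$

Thus the growth factor per word lies between $\varphi^{1/s}$ and $2^{1/s}$, where $\varphi=(1+\sqrt5)/2$. The two exponents differ by a factor of less than $1.45$. Table 1 evaluates the bounds at the average English sentence length reported by Zhang et al. (2014).

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Upper bound $B_k(24)$ | 8,388,608 | 46,368 | 2,048 | 351 | 128 | 48 |
| Lower bound | 8,388,608 | 46,368 | 144 | 144 | 21 | 21 |

*Table 1: Bounds on $L_k(24)$. The column $k=1$ is the earlier result.*

**Finding the Moves** Examining all changes of $k$ heads takes $n^{O(k)}$ time. The upper bound does not require such a search. In the next theorem, arithmetic operations and comparisons have unit cost, and the implied constants do not depend on $k$.

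**Theorem 2** *For any first-order scoring function and any $k\ge1$:*

*(a) the algorithm of Figure 1 outputs a list $\Lambda$ of at most $B_k(n)$ trees in $O(n^3B_k(n))$ operations;*

*(b) given any tree $y$, one can in $O(n^3)$ operations either certify that $y\in\Lambda$ or find a tree $y'$ with $1\le d(y,y')\le k$ and $S(y')\ge S(y)$.*

For tie-free scores, part (b) defines a hill-climbing rule that changes at most $k$ heads per step and has at most $B_k(n)$ stopping points. These results describe the search space. They do not bound the probability that a random restart reaches a given optimum, and exact first-order decoding is already polynomial.

### 4.2 Higher-Order Parsing

Zhang et al. (2014) hypothesize that learned higher-order models share the favorable properties of first-order ones. Our worst-case bounds do not carry over in this way. Consider scoring functions with a term for every pair of siblings, adjacent or not:

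$$S(y)=\sum_m e(y(m),m)+\sum_{\substack{m<m'\\ y(m)=y(m')}}g(y(m),m,m').\tag{2}$$

**Theorem 3** *For every fixed $k\ge1$, there are scoring functions of the form (2) whose number of $k$-optimal trees is $n^{(1-o(1))n}$ as $n\to\infty$.*

The exponent is best possible, since there are only $(n+1)^{n-1}$ trees. A proof of the hypothesis for such models would therefore have to use properties of the learned weights.

## 5 Conclusions

For first-order scores, the worst-case number of strict local optima under $k$ head changes is $2^{\Theta(n/k)}$ whenever $k<n$. The recurrence (1) gives its exact value for $k=1$ and $k=2$. Arbitrary sibling scores can make the number superexponential for every fixed $k$. The exact first-order growth rate for $k\ge3$ remains open.

## Appendix

### A. Upper Bounds

Fix a configuration. A choice of one entry per block defines a map $y:W\to W\cup\{0\}$. If $(u,p)$ is the entry chosen for $X$, let $\bar y(X)$ be the block containing $u$, or $0$ if $u=0$. We use three facts.

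- By (B1), iterating $y$ from a word of $X$ leads to $p$ and then into $\bar y(X)$. So $y$ is a tree exactly when iterating $\bar y$ leads from every block to $0$.
- The port $p$ is the only word of $X$ whose head lies outside $X$. So $y$ determines its entries.
- The score $S(y)$ is the sum of the weights of the entries.

**Lemma 1** *Splitting and merging produce configurations. A tree that conforms before a split conforms to one of the two results. A conforming tree that uses the preferred entry in all but at most one block of a cycle of $\pi$ still conforms after that cycle is merged.*

*Proof.* Passing to a subtree of $H$ preserves (B1) and (B2). The port used by a conforming tree lies in $H'$ or in $H''$. This proves the claims about splitting.

In a merge, the new port graph consists of $c$ disjoint trees joined in a chain by $c-1$ edges, so it is a tree. Let $p\in X_j$ be a port. From a word of $X_i$ with $i\ne j$, the new $t_p$ leads to $p_i$ and then to $u_i\in X_{i+1}$. It therefore reaches $X_j$, and then $p$. This is (B1).

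For an old edge $pq$ inside $X_j$, the new maps $t_p$ and $t_q$ agree outside $X_j$, so (B2) is inherited. For the new edges, let $f$ be the map on $X_1\cup\dots\cup X_c$ prescribed by all $c$ preferred entries. Each new $t_{p_i}$ is the restriction of $f$ to the words other than $p_i$. This gives (B2) for the edge $p_ip_{i+1}$.

Finally, suppose $y$ uses the entry $(u,p)$ in $X_j$ and the preferred entries in the rest of the cycle. Then $y$ agrees with the new $t_p$. The head $u$ lies outside the merged set, since otherwise iterating $y$ would never leave that set. So $(u,p)$ is an entry of the merged block, and $y$ conforms. ∎

Call a conforming tree $y$ *settled* if it uses the preferred entry in every block $X$ that does not lie on the $\bar y$-path from $\pi(X)$ to $0$.

**Lemma 2** *Suppose $y$ conforms to a short configuration and is not settled. Let $X$ be a block at which the condition fails. Replacing the entry of $X$ by its preferred entry gives a tree $y'$ with $1\le d(y,y')\le k$ and $S(y')\ge S(y)$.*

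*Proof.* The replacement attaches $X$ to $\pi(X)$, whose path to $0$ avoids $X$. Hence $y'$ is a tree. The preferred entry has maximum weight, so $S(y')\ge S(y)$. The two entries differ, so $y'\ne y$.

Let $p$ and $q$ be the ports of the two entries, possibly equal. Apply (B2) to each edge of the path from $p$ to $q$ in the port tree. This shows that every word off the path has the same head in $y$ and $y'$. The configuration is short, so the path has at most $k$ vertices. ∎

The next lemma is the cycle observation of Zhang et al. (2014), applied to blocks.

**Lemma 3** *Let $y$ be settled. If $\pi$ has no cycle, then $y$ uses every preferred entry. If $X_1,\dots,X_c$ is a cycle of $\pi$, then $y$ uses the preferred entry in all but at most one of these blocks.*

*Proof.* Suppose $\pi$ has no cycle. We use induction on the length of the $\pi$-path from $X$ to $0$. By the induction hypothesis, all blocks after $X$ on this path use their preferred entries. The $\bar y$-path from $\pi(X)$ is therefore its $\pi$-path, which avoids $X$. Since $y$ is settled, $X$ uses its preferred entry.

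Given a cycle, rotate the indices so that $X_c$ has the least depth in $\bar y$ among the blocks of the cycle. The $\bar y$-path from $X_c$ to $0$ then contains no other $X_i$. Take $i=c-1,\dots,1$ in turn, and suppose that $X_{i+1},\dots,X_{c-1}$ use their preferred entries. The $\bar y$-path from $\pi(X_i)=X_{i+1}$ runs through $X_{i+1},\dots,X_c$ and meets no block of the cycle afterwards. It avoids $X_i$, so $X_i$ also uses its preferred entry. ∎

**Proof of Theorem 2.** Let $N$ be the total number of ports in a configuration. A split reduces $N$ and preserves the number of blocks. A merge reduces the number of blocks and preserves $N$. Both quantities start at $n$, so the recursion has depth at most $2n$.

For (a), we show that a call with $N$ ports outputs at most $B_k(N)$ trees, counted with multiplicity. The induction is on $N$ plus the number of blocks, and it follows the lines of Figure 1.

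- *Line 1.* Here $N\ge k+1$. One side of the split contains the $s$ ports $v_1,\dots,v_s$, and the other contains the $s'$ ports $v_{s+1},\dots,v_{k+1}$. Each recursive call discards one side. Since $B_k$ is nondecreasing, the two calls output at most $B_k(N-s)+B_k(N-s')=B_k(N)$ trees.
- *Line 3.* The preferred entries give $\bar y=\pi$, so they define a tree. The call outputs $1\le B_k(N)$ tree.
- *Line 4.* There is one recursive call, with $N$ ports and fewer blocks.

The initial call has $N=n$, which gives the bound on $|\Lambda|$.

A configuration stores at most $n$ maps, each of size at most $n$. Finding a long path, computing the preferred entries, splitting and merging each take $O(n^2)$ operations. The recursion has at most $B_k(n)$ leaves and depth at most $2n$. The total cost is therefore $O(n^3B_k(n))$.

For (b), follow one branch of the recursion, keeping $y$ conforming. At a split, take the side to which $y$ conforms (Lemma 1). At a short configuration, test in $O(n^2)$ operations whether $y$ is settled. There are three cases.

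- If $y$ is not settled, return the tree $y'$ of Lemma 2.
- If $y$ is settled and $\pi$ has no cycle, then $y$ is the tree output in Line 3, by Lemma 3. So $y\in\Lambda$.
- If $y$ is settled and $\pi$ has a cycle, perform the merge of Line 4. By Lemmas 3 and 1, $y$ still conforms.

The branch has at most $2n$ calls, so the cost is $O(n^3)$. ∎

**Proof of Theorem 1(a).** If $y$ is $k$-optimal, the tree $y'$ of Theorem 2(b) cannot exist. Hence $y\in\Lambda$, and $|\Lambda|\le B_k(n)$.

The inequality $B_k(n)\le2^{\lfloor n/s\rfloor-1}$ is immediate for $s\le n\le k$. For $n>k$, we have $n-s\ge s$ and $B_k(n)\le2B_k(n-s)$, so it follows by induction. ∎

### B. First-Order Lower Bounds

Let $D$ be a directed graph on $\{1,\dots,n+1\}$ in which every arc $(i,j)$ has $i<j$. A *route* is a directed path from $1$ to $n+1$. Routes are increasing, so we identify them with their vertex sets.

**Lemma 4** *Suppose $D$ has $M\ge1$ routes, and $|R\mathbin\triangle R'|\ge k$ for all distinct routes $R,R'$. Then $L_k(n)\ge M$.*

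*Proof.* In this proof, the root is named $n+1$. The score for giving word $i$ the head $j$ is

$$e(j,i)=\begin{cases}0,&j=1,\\ -(j-i),&(i,j)\in D,\\ -(n+1),&\text{otherwise.}\end{cases}$$

For a route $R$, let $y_R$ attach each word of $R$ to its successor on $R$, and every other word to word $1$. This is a tree. Its arc scores telescope to $-n$.

In any tree, consider the chain of heads from word $1$ to the root. No word on it has head $1$. If the chain is not a route, it contains an arc of score $-(n+1)$. If it is a route, it contributes exactly $-n$. All arc scores are nonpositive, and only arcs with head $1$ score zero. The trees of maximum score are therefore exactly the trees $y_R$.

For $R\ne R'$, each word of $R\mathbin\triangle R'$ has head $1$ in exactly one of $y_R$ and $y_{R'}$. The last word of the common initial segment of the two routes also has different heads in the two trees. Hence $d(y_R,y_{R'})\ge k+1$. Every other tree within distance $k$ of $y_R$ thus has a strictly smaller score, so $y_R$ is $k$-optimal. ∎

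**Proof of Theorem 1(b).** For an integer $\ell\ge1$, put $q=\lfloor(n-1)/\ell\rfloor$. Start with a graph on $a_0,\dots,a_{q+1}$ whose arcs increase the index. Replace each of $a_1,\dots,a_q$ by a directed path on $\ell$ vertices, with incoming arcs at its first vertex and outgoing arcs at its last. Add $n-1-q\ell$ isolated vertices. Number the resulting $n+1$ vertices in topological order, with $a_0$ first and $a_{q+1}$ last.

The routes correspond to the paths from $a_0$ to $a_{q+1}$ in the starting graph, and the sizes of symmetric differences are multiplied by $\ell$. We use two starting graphs.

- Take $\ell=k$ and all arcs $(a_i,a_j)$ with $i<j$. There are $2^q$ routes, and any two differ in at least $k$ vertices.
- Take $\ell=s$ and the arcs $(a_i,a_j)$ with $j-i$ positive and odd. The paths correspond to compositions of $q+1$ into odd parts. There is one such composition of $1$ and one of $2$. Deleting a first part equal to $1$, or subtracting $2$ from a larger first part, gives the Fibonacci recurrence. So there are $F_{q+1}$ paths. The number of parts always has the parity of $q+1$, so two distinct paths differ in a positive even number of vertices. The corresponding routes differ in at least $2s\ge k$ vertices.

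Lemma 4 applies in both cases. ∎

**Proof of Theorem 1(c).** The bounds in (a) and (b) coincide for $k=1$ and for $k=2$. For $n>k$, part (a) gives $\log_2L_k(n)\le n/s\le2n/k$. Put $q=\lfloor(n-1)/k\rfloor\ge1$. Then $n\le k(q+1)\le2kq$, so part (b) gives $\log_2L_k(n)\ge q\ge n/(2k)$. ∎

### C. Sibling Scores

**Proof of Theorem 3.** Let $n$ be large and $r=\lfloor n/\ln n\rfloor$. Call the words $1,\dots,r$ *hubs*. A tree is *flat* if every hub is attached to the root and every other word is attached to a hub. There are $r^{n-r}$ flat trees. For any tree $y$, let $\nu(y)$ be the number of words whose heads violate this rule, and define

$$\sigma_{h,j}(y)=\sum_{m>r:\ y(m)=h}m^j\qquad(1\le h\le r,\ 0\le j<k).$$

Each of these $kr$ sums is an integer between $0$ and $n^k$. By the pigeonhole principle, there is a vector $\beta$ such that the set $\mathcal C$ of flat trees with $\sigma(y)=\beta$ satisfies

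$$\ln|\mathcal C|\ge(n-r)\ln r-kr\ln(n^k+1)=(1-o(1))\,n\ln n.$$

Set

$$S(y)=-\nu(y)-\sum_{h,j}\bigl(\sigma_{h,j}(y)-\beta_{h,j}\bigr)^2.$$

Expanding the squares shows that $S$ has the form (2), up to an additive constant. It equals zero on $\mathcal C$ and is negative on all other trees.

Let $y\ne y'$ belong to $\mathcal C$, and choose a hub $h$ whose children differ in the two trees. For $m>r$, put $z_m=\mathbf 1[y(m)=h]-\mathbf 1[y'(m)=h]$. Then $z\ne0$, and $\sum_m z_m m^j=0$ for $0\le j<k$. By the Vandermonde determinant, any $k$ or fewer of the vectors $(1,m,\dots,m^{k-1})$ are linearly independent. So $z$ has more than $k$ nonzero coordinates, and $d(y,y')>k$. Every tree of $\mathcal C$ is therefore $k$-optimal. ∎
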